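# Hidden log-concavity of quadratic matrix mappings and a Brunn–Minkowski inequality for nonconvex quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study mappings $F:\mathbb R^{n\times r}\to\mathbb R^m$ with components $\mathrm{Tr}(X^TA_iX)+2\mathrm{Tr}(B_i^TX)+c_i$, where the $A_i$ are arbitrary symmetric matrices. Let $X$ be a standard Gaussian matrix. We prove that if there are no linear terms and $r\ge m+2$, then the distribution of $F(X)$ is log-concave, however large $n$ is. There are counterexamples for every $r\le m$. With linear terms the conclusion holds for $r\ge m+3$, provided that $r$ is even or $r>n$. Under the same conditions, joint chance constraints on $F(X)$ are convex in their bounds. If in addition some combination of the $A_i$ is positive definite, the volumes of the nonconvex sets $F^{-1}(S)$ obey a Brunn–Minkowski inequality. We also show that a sum of at least $m+3$ independent copies of any $\mathbb R^m$-valued quadratic function of a Gaussian vector is log-concave.

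**Keywords** Convexity of quadratic mappings · Log-concave measures · Quadratic matrix programming · Brunn–Minkowski inequality · Chance constraints

## 1 Introduction

Many tractable nonconvex quadratic problems owe their tractability to a quadratic mapping with a convex image, see [3,11,17]. Two questions can be asked about such a mapping: (i) *which* values it takes, and (ii) *how often* it takes them. The first governs feasibility and semidefinite relaxations. The second governs the volume of a feasible set and the probability that random data satisfy the constraints. For the second question the counterpart of convexity is log-concavity [12,13]. It is the stronger property, since the support of a log-concave measure is convex.

Beck [3] answered question (i) for at most $d$ quadratic functions on $\mathbb R^d$ whose Hessians are multiples of one positive definite matrix. He used the answer to find the smallest ball enclosing an intersection of at most $d-1$ balls. In his setting question (ii) has an elementary answer. The mapping $x\mapsto(\|x\|^2,x_1,\dots,x_{m-1})$, with $m\le d$, carries Lebesgue measure to a density proportional to
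$$(t-\|z\|^2)^{(d-m-1)/2},\qquad t>\|z\|^2,$$
which is log-concave exactly when $m\le d-1$. One may wonder whether this is an accident of an explicit formula or a general feature of hidden convexity.

The natural setting for this question is the class of *quadratic matrix mappings* $F=(f_1,\dots,f_m)$ of order $r$:
$$f_i(X)=\mathrm{Tr}(X^TA_iX)+2\mathrm{Tr}(B_i^TX)+c_i,\qquad X\in\mathbb R^{n\times r}. \tag{1}$$
Here $B_i\in\mathbb R^{n\times r}$, $c_i\in\mathbb R$, and the symmetric matrices $A_i$ need not be definite or commute. We call $F$ *homogeneous* if all $B_i$ and $c_i$ vanish. After a change of variables, the class of [3] is the case $n=1$, $r=d$. For the class (1), question (i) is well understood. Under a regularity condition the semidefinite relaxation is tight for up to $r$ constraints, regardless of $n$ [4]; see also [5,17].

**Main problem (hidden log-concavity):** Let $X$ have independent standard normal entries. For which $r$ and $m$ is the distribution of $F(X)$ log-concave for every mapping (1)?

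Two homogeneous cases are classical. If the $A_i$ commute, then $F(X)$ is a linear image of independent $\chi^2_r$ variables, and $r\ge2$ suffices. If $r\ge n+1$, then the Wishart matrix $XX^T$ has a log-concave density, and Prékopa's theorem [12] applies. The difficulty lies in large $n$. For $n>r$ the law of $XX^T$ lives on the nonconvex set of positive semidefinite matrices of rank $r$, and is not log-concave.

To our knowledge, the best published bound independent of $n$ follows from recent work of Wei [18]. He proves that the Riesz kernel of a complete hyperbolic polynomial in $k$ variables is strictly log-concave for exponents at least $4096k^2$. Applied to $\det(\lambda_0I+\sum_i\lambda_iA_i)$ with exponent $r/2$, this settles the homogeneous case for $r\ge8192(m+1)^2$. Wei's theorem also covers polynomials that are not determinants, which we do not treat.

We determine the homogeneous threshold to within one. We will show (Theorem 3.1) that $F(X)$ is log-concave under either of the following conditions:

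**(A)** $F$ is homogeneous, and either $r\ge m+2$, or $r=m+1$ with $m\in\{1,3,7\}$.

**(B)** $r\ge m+3$, and $r$ is even or $r>n$.

For every $r\le m$ there is a homogeneous counterexample (Theorem 3.2). Thus a Wishart matrix with $r$ degrees of freedom, of any size, has log-concave linear images in every dimension up to $r-2$. We deduce a result on sums of independent quadratic images, the convexity of a class of chance constraints, and a Brunn–Minkowski inequality.

The proof has three ingredients. (i) Comparing two independent copies of $F(X)$ reduces log-concavity to the sign of a one-dimensional oscillatory integral attached to a random orthogonal matrix. (ii) The integrand comes from a linear differential system with a spectral gap of $r$ or $r-1$. (iii) An indefinite quadratic form that is monotone along this system prevents the integral from vanishing. Sect. 2 establishes (ii) and (iii), and Sect. 3 contains (i) and the main results.

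**Notation.** $\mathcal S^k$ is the space of real symmetric $k\times k$ matrices, and $[k]=\{1,\dots,k\}$. A *random rotation* is a Haar-distributed element of $SO(d)$. A measure $\nu$ on $\mathbb R^m$ is *log-concave* if
$$\nu((1-\lambda)S_0+\lambda S_1)\ge\nu(S_0)^{1-\lambda}\nu(S_1)^{\lambda}$$
for all compact $S_0,S_1$ and $0<\lambda<1$. A random vector is log-concave if its law is. We use two standard facts [6,12,15]. A nonzero locally finite measure is log-concave if and only if it has a log-concave density on the affine hull of its support. Log-concavity of probability measures is preserved by affine maps, by conditioning on convex sets of positive measure, and by weak limits.

## 2 A class of random variables with positive radial Fourier integrals

Let $s>0$. We call a bounded real random variable $\xi$ *$s$-positive* if
$$\int_0^\infty t^{s-1}e^{-at^2}\,\mathbb E\cos(t\xi)\,dt>0\quad\text{for every }a>0. \tag{2}$$
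The aim of this section is to verify (2) for two families of statistics of a random rotation, with $s$ close to $r$. In Sect. 3 we will need $s=m+2$.

### 2.1 Positivity for a class of linear differential systems

Integrals like (2) arise when a Fourier integral is written in polar coordinates, a familiar device in convex geometry [8]. Barvinok and Rudelson [2] used it to prove the solvability of quadratic systems, by comparing the integrand with a Gaussian. For homogeneous mappings (1), their hypothesis is guaranteed once $r$ is a large multiple of $m^2$. The next lemma replaces such a comparison by an exact identity.

**Lemma 2.1** *Let $V,H\in\mathcal S^k$, $e\in\mathbb R^k$ and $s>0$ satisfy*
$$v^TVv\ge s\|v\|^2\quad\text{whenever }v\in\mathbb R^k,\ e^Tv=0. \tag{3}$$
*Let $\psi:[0,\infty)\to\mathbb C^k$ be a bounded, continuously differentiable solution of*
$$t\psi'(t)+V\psi(t)=\mathrm i\,tH\psi(t). \tag{4}$$
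*Suppose that $\varphi=e^T\psi$ is real-valued and $\varphi(0)=1$. Then*
$$\int_0^\infty t^{s-1}e^{-at^2}\varphi(t)\,dt>0\quad\text{for every }a>0.$$

*Proof* Write $\psi=u+\mathrm iw$ with $u,w$ real. Then $e^Tu=\varphi$, $e^Tw=0$, and
$$tu'+Vu=-tHw,\qquad tw'+Vw=tHu. \tag{5}$$
For $a>0$ define the smooth functions
$$U(a)=\int_0^\infty t^{s-1}e^{-at^2}u(t)\,dt,\qquad W(a)=\int_0^\infty t^{s}e^{-at^2}w(t)\,dt.$$
We must show that $e^TU(a)>0$.

Multiply the two equations in (5) by $t^{s-1}e^{-at^2}$ and $t^se^{-at^2}$ respectively, and integrate by parts. The boundary terms vanish because $s>0$ and $\psi$ is bounded. With primes on $U$ and $W$ denoting derivatives in $a$, we obtain
$$(V-sI)U=2aU'-HW, \tag{6}$$
$$(V-(s+1)I)W-2aW'=-HU'. \tag{7}$$
Now consider
$$\Phi(a)=\tfrac12U^T(V-sI)U+a\|W\|^2.$$
Using first (6), and then (7) together with the symmetry of $H$, we find
$$\begin{aligned}\Phi'&=2a\|U'\|^2-W^THU'+\|W\|^2+2aW^TW'\\&=2a\|U'\|^2+W^T(V-sI)W.\end{aligned}$$
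Since $e^TW=0$, condition (3) gives
$$\Phi'(a)\ge2a\|U'(a)\|^2. \tag{8}$$

Next let $a\to\infty$. The substitution $t\mapsto t/\sqrt a$ shows that $U=O(a^{-s/2})$ and $W=O(a^{-(s+1)/2})$, so $\Phi(a)\to0$. By dominated convergence it also shows that
$$a^{s/2}e^TU(a)\to\int_0^\infty t^{s-1}e^{-t^2}dt>0. \tag{9}$$
Thus $U(a)$ is nonzero for large $a$ and tends to zero. In particular, $U$ is not constant on any half-line. Integrating (8) from $a$ to $\infty$ therefore yields $\Phi(a)<0$ for every $a>0$.

If $e^TU(a)=0$ for some $a$, then (3) gives $\Phi(a)\ge0$, a contradiction. Hence the continuous function $e^TU$ has no zero, and by (9) it is positive. □

### 2.2 Linear statistics of random reflections and rotations

The characteristic functions needed below are Bessel functions of Dunkl type, for the root systems $A$ and $D$. Systems of the form (4) are known in that theory. De Jeu [7] and Rösler and de Jeu [14] use them to obtain bounds and asymptotics for the Dunkl kernel. We derive the two systems we need directly.

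For $1\le j<l\le d$ let $E_{jl}$ be the skew-symmetric matrix with $1$ in position $(j,l)$, $-1$ in position $(l,j)$, and zeros elsewhere. For smooth functions on $SO(d)$ put
$$\partial_{jl}h(O)=\frac{d}{d\tau}h(\exp(\tau E_{jl})O)\Big|_{\tau=0},\qquad \Delta=\sum_{j<l}\partial_{jl}^2,\qquad \Gamma(h_1,h_2)=\sum_{j<l}\partial_{jl}h_1\,\partial_{jl}h_2 .$$
These operators act on vector-valued functions componentwise. The invariance of Haar measure gives
$$\mathbb E[h_1\Delta h_2]=-\mathbb E\,\Gamma(h_1,h_2). \tag{10}$$
Since $\sum_{j<l}\mathrm{Tr}(KE_{jl})E_{jl}=K^T-K$ for every matrix $K$, we also have the following rule.

**(R)** If $\partial_{jl}\xi(O)=\mathrm{Tr}(KE_{jl})$ for all $j<l$, then $\Gamma(\xi,h)(O)$ is the derivative of $h$ at $O$ in the direction $(K^T-K)O$.

**Lemma 2.2** *Let $O$ be a random rotation, and let $\xi:SO(d)\to\mathbb R$ and $g:SO(d)\to\mathbb R^k$ be smooth. Suppose that*
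$$-\Delta g=\kappa Vg,\qquad\Gamma(\xi,g)=\kappa(H-\xi I)g,\qquad e^Tg\equiv1, \tag{11}$$
*where $\kappa>0$, $V,H\in\mathcal S^k$ and $e\in\mathbb R^k$ are constant, and that (3) holds for some $s>0$. If $\xi(O)$ and $-\xi(O)$ have the same law, then $\xi(O)$ is $s$-positive.*

*Proof* Let $\psi(t)=\mathbb E[g\exp(\mathrm it\xi)]$. By (10) and (11),
$$\kappa V\psi=\mathrm it\,\mathbb E[\Gamma(\xi,g)\exp(\mathrm it\xi)]=\kappa(\mathrm itH\psi-t\psi'),$$
which is (4). The function $e^T\psi$ is the characteristic function of $\xi(O)$, and by symmetry it equals $\mathbb E\cos(t\xi)$. Lemma 2.1 now applies. □

We first treat a random reflection. Throughout, $J=\mathrm{diag}(I_r,-I_r)$.

**Theorem 2.1** *Let $N\in\mathcal S^{2r}$ and let $O$ be a random rotation in $SO(2r)$. Then $\xi=\mathrm{Tr}(NOJO^T)$ is $s$-positive*

*(i) for every $0<s\le r$;*

*(ii) for $s=r+1$, if $r\in\{2,4,8\}$.*

*Proof* (i). We may assume that $N=\mathrm{diag}(\sigma_1,\dots,\sigma_{2r})$. The law of $\xi$ is symmetric, because $-J$ is conjugate to $J$ by a rotation. Let $G$ consist of the first $r$ columns of $O$, so that
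$$\xi=2\mathrm{Tr}(G^TNG)-\mathrm{Tr}N.$$
For each $r$-element set $\alpha\subseteq[2r]$, let $x_\alpha$ be the minor of $G$ with rows $\alpha$, and put $g_\alpha=x_\alpha^2$. The Cauchy–Binet formula gives $e^Tg=1$, where $e$ is the all-ones vector.

Consider a rotation of rows $j,l$ through an angle $\tau$. It leaves $x_\alpha$ unchanged unless exactly one of $j,l$ lies in $\alpha$. In that case it produces $x_\alpha\cos\tau\pm x_\beta\sin\tau$, where $\beta$ is obtained from $\alpha$ by exchanging $j$ and $l$. Consequently
$$-\Delta g_\alpha=2\sum_{\beta:\,|\alpha\cap\beta|=r-1}(g_\alpha-g_\beta)=2(Lg)_\alpha,$$
where $L$ is the Laplacian of the Johnson graph on the $r$-element subsets of $[2r]$. The eigenvalues of $L$ are $p(2r+1-p)$ for $p=0,\dots,r$, and its kernel is spanned by $e$ (see [16]). Hence $V=L/2$ satisfies (3) for all $s\le r$.

Next, $\partial_{jl}\xi=4\mathrm{Tr}(GG^TNE_{jl})$. By (R), $\Gamma(\xi,\cdot)$ differentiates functions of $G$ in the direction
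$$4\big(NG-G(G^TNG)\big).$$
The derivative of $x_\alpha$ in the direction $NG$ is $(\sum_{j\in\alpha}\sigma_j)x_\alpha$. Its derivative in a direction $GC$, with $C\in\mathbb R^{r\times r}$, is $\mathrm{Tr}(C)x_\alpha$. Therefore
$$\Gamma(\xi,g_\alpha)=4(h_\alpha-\xi)g_\alpha,\qquad h_\alpha=2\sum_{j\in\alpha}\sigma_j-\mathrm{Tr}N.$$
This is (11) with $\kappa=4$ and $H=\mathrm{diag}(h_\alpha)$, so Lemma 2.2 proves (i).

(ii). Identify $\mathbb R^r$ with the complex numbers, the quaternions or the octonions. Let $M_z$ be the matrix of left multiplication by $z$, so that $M_z^TM_z=M_zM_z^T=\|z\|^2I$. For a unit vector $v=(v_0,z)\in\mathbb R^{r+1}$, the matrix
$$J(v)=\begin{pmatrix}v_0I&M_z^T\\M_z&-v_0I\end{pmatrix}$$
is a symmetric involution of trace zero. It is therefore conjugate to $J$ by a rotation. Thus $\xi$ has the law of $\mathrm{Tr}(NOJ(v)O^T)$, where $v$ is uniform on the unit sphere and independent of $O$. Given $O$, this variable equals $b^Tv$ for some vector $b$. By polar coordinates, the corresponding integral (2) with $s=r+1$ is a positive multiple of
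$$\int_{\mathbb R^{r+1}}e^{-a\|x\|^2}\cos(b^Tx)\,dx>0.$$
Averaging over $O$ proves (ii). □

Linear terms in (1) will lead to a random rotation in place of a random reflection.

**Theorem 2.2** *Let $r\ge2$, let $N\in\mathbb R^{r\times r}$, and let $O$ be a random rotation in $SO(r)$. Suppose that $r$ is even or that $N$ is singular. Then $\xi=\mathrm{Tr}(NO)$ is $s$-positive for every $0<s\le r-1$.*

*Proof* After multiplying $N$ on both sides by rotations, we may assume that $N=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ with real $\sigma_j$, and that $\sigma_r=0$ if $N$ is singular. Multiplying $O$ by the rotation $-I$ (for even $r$) or $\mathrm{diag}(-1,\dots,-1,1)$ (for odd $r$) changes the sign of $\xi$. Hence the law of $\xi$ is symmetric.

For $\alpha\subseteq[r]$ let $g_\alpha=\det O_{\alpha\alpha}$ be the corresponding principal minor, with $g_\emptyset=1$. As in the previous proof, $\partial_{jl}^2g_\alpha=-g_\alpha$ if exactly one of $j,l$ lies in $\alpha$, and $\partial_{jl}g_\alpha=0$ otherwise. Thus
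$$-\Delta g_\alpha=|\alpha|(r-|\alpha|)\,g_\alpha. \tag{12}$$

Since $\partial_{jl}\xi=\mathrm{Tr}(ONE_{jl})$, rule (R) shows that $\Gamma(\xi,\cdot)$ is the derivative in the direction $N-ONO$. For nonempty $\alpha$ this gives
$$\Gamma(\xi,g_\alpha)=\sum_{j\in\alpha}\sigma_jg_{\alpha\setminus\{j\}}-\sum_{j=1}^r\sigma_j\,O_{j\alpha}\,\mathrm{adj}(O_{\alpha\alpha})\,O_{\alpha j}.$$
The bordered determinant
$$\det\begin{pmatrix}O_{\alpha\alpha}&O_{\alpha j}\\O_{j\alpha}&O_{jj}\end{pmatrix}=O_{jj}g_\alpha-O_{j\alpha}\,\mathrm{adj}(O_{\alpha\alpha})\,O_{\alpha j}$$
equals $g_{\alpha\cup\{j\}}$ for $j\notin\alpha$, and vanishes for $j\in\alpha$. Writing $\triangle$ for the symmetric difference, we obtain
$$\Gamma(\xi,g_\alpha)=\sum_{j=1}^r\sigma_jg_{\alpha\triangle\{j\}}-\xi g_\alpha. \tag{13}$$
This also holds for $\alpha=\emptyset$, where both sides are zero.

By Jacobi's identity, complementary principal minors of a rotation are equal. In particular, $g_{\alpha\cup\{r\}}=g_{[r-1]\setminus\alpha}$ for $\alpha\subseteq[r-1]$. Therefore (12) and (13) show that the vector $g=(g_\alpha)_{\alpha\subseteq[r-1]}$ satisfies (11). Here $\kappa=1$, $e$ is the coordinate vector of $\emptyset$, and
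$$V=\mathrm{diag}\big(|\alpha|(r-|\alpha|)\big),\qquad(Hv)_\alpha=\sum_{j=1}^{r-1}\sigma_jv_{\alpha\triangle\{j\}}+\sigma_rv_{[r-1]\setminus\alpha}.$$
The matrix $H$ is a linear combination of permutation matrices of involutions, so it is symmetric. Finally, $|\alpha|(r-|\alpha|)\ge r-1$ for $1\le|\alpha|\le r-1$. Hence (3) holds for $s\le r-1$, and Lemma 2.2 applies. □

## 3 Log-concavity of the image of a Gaussian matrix under a quadratic matrix mapping

We now turn to the main problem. The proof takes two independent copies of $X$ and rotates them into each other. This doubling is a classical device for Gaussian inequalities, see e.g. Lieb [9]. Here we use rotations that leave the sum of the two images unchanged.

**Theorem 3.1 (hidden log-concavity)** *Let $F:\mathbb R^{n\times r}\to\mathbb R^m$ be given by (1), and suppose that (A) or (B) holds. If $X$ has independent standard normal entries, then $F(X)$ is log-concave.*

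*Proof* **(reduction to a radial integral)** Fix $\varepsilon>0$. Let $p$ be the density of $F(X)+\varepsilon\zeta$, where $\zeta$ is an independent standard Gaussian vector in $\mathbb R^m$. The function $p$ is smooth and positive. It suffices to prove that $\log p$ is concave, since we may then let $\varepsilon\to0$.

Let $X'$ be an independent copy of $X$, and put
$$S=\tfrac12\big(F(X)+F(X')\big),\qquad D=\tfrac12\big(F(X)-F(X')\big).$$
Fix $y,v\in\mathbb R^m$, and set $\omega(S)=\exp(-\|y-S\|^2/\varepsilon^2)$ and $a=\varepsilon^2/4$. The parallelogram law and the Fourier transform of a Gaussian give
$$\begin{aligned}p(y+\tau v)\,p(y-\tau v)&=(2\pi\varepsilon^2)^{-m}\,\mathbb E\big[\omega(S)\exp(-\|\tau v-D\|^2/\varepsilon^2)\big]\\&=c\int_{\mathbb R^m}e^{-a\|\eta\|^2}\,\mathbb E\big[\omega(S)\cos(\eta^T(\tau v-D))\big]\,d\eta,\end{aligned}$$
where $c>0$ depends only on $m$ and $\varepsilon$. Differentiate twice at $\tau=0$, and write $\eta=t\theta$ with $\|\theta\|=1$. This yields
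$$2p(y)^2\,v^T\nabla^2\log p(y)\,v=-c\int_{\|\theta\|=1}(\theta^Tv)^2\,T(\theta)\,d\theta, \tag{14}$$
where
$$T(\theta)=\mathbb E\Big[\omega(S)\int_0^\infty t^{m+1}e^{-at^2}\cos(t\,\theta^TD)\,dt\Big]. \tag{15}$$
All interchanges are justified, because $\omega$ and the cosine are bounded. By (14), it remains to show that $T(\theta)\ge0$ for each fixed $\theta$. Write $A=\sum_i\theta_iA_i$ and $B=\sum_i\theta_iB_i$.

**(condition (A))** Let $Z=(X\ \ X')\in\mathbb R^{n\times2r}$. Then
$$S_i=\tfrac12\mathrm{Tr}(Z^TA_iZ),\qquad\theta^TD=\mathrm{Tr}(NJ),\qquad N=\tfrac12Z^TAZ.$$
Let $O$ be a random rotation in $SO(2r)$, independent of $Z$. The matrix $ZO$ has the same law as $Z$, so we may substitute it for $Z$ in (15). This leaves $S$ unchanged and turns $\theta^TD$ into $\mathrm{Tr}(NOJO^T)$.

For each fixed $Z$, the latter variable is $(m+2)$-positive by Theorem 2.1. Part (i) applies when $r\ge m+2$, and part (ii) applies when $r=m+1\in\{2,4,8\}$. Taking the expectation in (15) first over $O$ and then over $Z$, we obtain $T(\theta)\ge0$.

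**(condition (B))** The matrices $P=(X+X')/\sqrt2$ and $Q=(X-X')/\sqrt2$ are independent and standard Gaussian. Expanding (1) gives
$$S_i=\tfrac12\mathrm{Tr}(P^TA_iP)+\tfrac12\mathrm{Tr}(Q^TA_iQ)+\sqrt2\,\mathrm{Tr}(B_i^TP)+c_i,$$
$$\theta^TD=\mathrm{Tr}N,\qquad N=(AP+\sqrt2B)^TQ\in\mathbb R^{r\times r}.$$
Substitute $QO$ for $Q$, where $O$ is an independent random rotation in $SO(r)$. This preserves the law of $(P,Q)$, leaves $S$ unchanged, and turns $\theta^TD$ into $\mathrm{Tr}(NO)$.

The rank of $N$ is at most $n$. Hence, by (B), either $r$ is even or $N$ is singular. Since $m+2\le r-1$, Theorem 2.2 shows that $\mathrm{Tr}(NO)$ is $(m+2)$-positive for each fixed $(P,Q)$. Again $T(\theta)\ge0$. □

Theorem 3.1 extends to any matrix whose columns are independent Gaussian vectors with a common covariance. Their means must vanish under (A), and are arbitrary under (B). Indeed, such a matrix has the law of $M+CX$ with $C\in\mathbb R^{n\times n}$. The mapping $X\mapsto F(M+CX)$ again has the form (1), and it is homogeneous if $F$ is homogeneous and $M=0$.

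When all columns have the same law and enter in the same way, the parity condition in (B) can be dropped.

**Corollary 3.1** *Let $q:\mathbb R^n\to\mathbb R^m$ be any polynomial mapping of degree at most two. Let $x_1,\dots,x_r$ be independent, identically distributed Gaussian vectors. If $r\ge m+3$, then $q(x_1)+\dots+q(x_r)$ is log-concave.*

*Proof* After an affine substitution and a translation, we may assume that the $x_j$ are standard and that $q_i(x)=x^TA_ix+2b_i^Tx$. Let $X$ have columns $x_j$, and let $w=(1,\dots,1)^T/\sqrt r$. The components of the sum are
$$\mathrm{Tr}(X^TA_iX)+2\sqrt r\,b_i^TXw. \tag{16}$$
Append to $X$ an independent standard Gaussian row $z^T$. The $m+1$ functions
$$\mathrm{Tr}(X^TA_iX)+2\sqrt r\,b_i^TXz\quad(i=1,\dots,m),\qquad\|z\|^2$$
form a homogeneous quadratic matrix mapping of the enlarged matrix. Since $r\ge(m+1)+2$, their joint law is log-concave by Theorem 3.1.

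Condition on $1\le\|z\|^2\le1+\delta$ and discard the last coordinate. The resulting law is log-concave. The law of $X$ is invariant under right rotations, so we may replace $z$ by $\|z\|w$ without changing this law. As $\delta\to0$, it therefore converges weakly to the law of (16). □

We next show that the bound on $r$ in (A) can be lowered by at most one.

**Theorem 3.2** *For all $1\le r\le m$ there is a homogeneous mapping (1), with $n=m$, such that $F(X)$ is not log-concave for standard Gaussian $X$.*

*Proof* Let $z_1^T,\dots,z_m^T$ be the rows of $X$, and take
$$F(X)=(\|z_1\|^2,z_1^Tz_2,\dots,z_1^Tz_m).$$
The first coordinate $t$ has the $\chi_r^2$ law. Given $z_1$, the remaining coordinates form a centered Gaussian vector $y$ with covariance $tI_{m-1}$. The joint density is therefore proportional to
$$t^{(r-m-1)/2}\exp\Big(-\frac t2-\frac{\|y\|^2}{2t}\Big),\qquad t>0.$$
It is continuous and positive for $t>0$. If $r\le m$, its logarithm is strictly convex along the ray $y=0$. □

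By the rank bound of Barvinok [1] and Pataki [10], a homogeneous mapping (1) has a convex image as soon as $m<(r+1)(r+2)/2$. Thus $r$ of order $\sqrt m$ suffices for convexity of the image, whereas log-concavity in general requires $r>m$.

We now apply Theorem 3.1 to constraints. The first application follows Prékopa's classical argument [13], which is now available for indefinite quadratic functions of the noise.

**Corollary 3.2** *Let $Y$ be the random vector $F(X)$ of Theorem 3.1, or the sum in Corollary 3.1, under the hypotheses stated there. Let $C\subseteq\mathbb R^m\times\mathbb R^k$ be closed and convex. Then $z\mapsto\mathbb P\{(Y,z)\in C\}$ is log-concave. In particular, for each $\beta\in(0,1)$ the set*
$$\big\{(l,u):\ \mathbb P\{l_i\le Y_i\le u_i,\ i=1,\dots,m\}\ge\beta\big\}$$
*is convex.*

*Proof* The sections $C_z=\{y:(y,z)\in C\}$ satisfy
$$(1-\lambda)C_{z_0}+\lambda C_{z_1}\subseteq C_{(1-\lambda)z_0+\lambda z_1}.$$
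Apply the log-concavity of $Y$ to compact subsets that exhaust $C_{z_0}$ and $C_{z_1}$. For the last assertion take $C=\{(y,l,u):l\le y\le u\}$. □

For example, $Y$ may consist of $m$ quadratic costs of a linear system driven by Gaussian noise, summed over $r\ge m+3$ independent runs. Neither the dimension of the system nor its finite horizon enters the condition.

The second application concerns volume.

**Theorem 3.3 (Brunn–Minkowski inequality for quadratic constraints)** *Let $F$ satisfy (A) or (B), and suppose that $\sum_i\gamma_iA_i\succ0$ for some $\gamma\in\mathbb R^m$. Let $\nu(S)$ be the $nr$-dimensional volume of $F^{-1}(S)$.*

*(i) The measure $\nu$ is log-concave. In particular,*
$$\mathrm{vol}\{X:\ l_i\le f_i(X)\le u_i,\ i=1,\dots,m\}$$
*is a log-concave function of $(l,u)\in\mathbb R^{2m}$.*

*(ii) If $F$ is homogeneous, then all compact sets $S_0,S_1$ of positive $\nu$-measure satisfy*
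$$\nu(S_0+S_1)^{2/(nr)}\ge\nu(S_0)^{2/(nr)}+\nu(S_1)^{2/(nr)},$$
*with equality when $S_0=S_1$ is convex.*

*Proof* (i). The function $\gamma^TF$ is coercive, so $\nu$ is finite on compact sets. Up to normalization, $\exp(-\gamma^TF(X))\,dX$ is the law of a matrix with independent Gaussian columns of common covariance $(2\sum_i\gamma_iA_i)^{-1}$. These columns are centered if $F$ is homogeneous. The image of this measure under $F$ is $\exp(-\gamma^Ty)\,\nu(dy)$, which is log-concave by the remark following Theorem 3.1. Multiplying its density by $\exp(\gamma^Ty)$ shows that $\nu$ is log-concave. The assertion about $(l,u)$ follows by applying this to boxes.

(ii). By homogeneity, $\nu(\tau S)=\tau^{nr/2}\nu(S)$ for $\tau>0$. Put $\tau_j=\nu(S_j)^{2/(nr)}$, so that $\nu(S_j/\tau_j)=1$. Part (i), with $\lambda=\tau_1/(\tau_0+\tau_1)$, gives
$$\nu\Big(\frac{S_0+S_1}{\tau_0+\tau_1}\Big)\ge1,$$
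which is the desired inequality. If $S_0=S_1$ is convex, then $S_0+S_1=2S_0$ and equality holds. □

In Theorem 3.3 the image of $F$ is closed and equals the support of $\nu$. In this range of parameters, the convexity of the image is therefore a consequence of an inequality between volumes.

Some cases are not settled here. For homogeneous mappings we do not know whether $r=m+1$ suffices when $m\notin\{1,3,7\}$. With general linear terms we leave open $r\in\{m+1,m+2\}$, as well as odd $r$ with $m+3\le r\le n$. The last restriction enters only in Theorem 2.2: for odd $r$ and nonsingular $N$, the law of $\mathrm{Tr}(NO)$ on $SO(r)$ need not be symmetric.
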